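# Bayesian spectral density estimation in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact posterior of the semi-parametric FEXP model for a zero-mean Gaussian time series $x$ of length $n$. The prior is uniform for the long-memory parameter, geometric for the number $k$ of coefficients, and Gaussian for these coefficients. We give an algorithm that produces $N$ independent draws from this trans-dimensional posterior, up to a total variation error $\varepsilon$. Its expected number of real arithmetic operations is $n+N(1+\mathbb E[k|x])$ times a power of $\log(nN/\varepsilon)$. Apart from that factor, this is the cost of reading the data and writing the draws. The guarantee holds with probability tending to one, for $N/\varepsilon\le\exp(n^c)$. It requires that the true memory parameter be interior to the prior support, that the short-memory part have Sobolev smoothness $\beta>1/2$ (unknown to the algorithm), and that the prior variances decay like a power of $j$, no faster than $j^{-2\beta-1}$. The main tool is deterministic. After a nearly linear, model-free pre-computation, the exact likelihood of a spectral density that is analytic between $k$ break points, with power-law bounds near them, may be evaluated to high accuracy in time $k\,\mathrm{polylog}(n)$.

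## 1. Introduction

Let $x=(x_0,\dots,x_{n-1})^T$ be a stretch of a centred stationary Gaussian series with spectral density $f$. Writing $\int$ for the average over $[-\pi,\pi]$, its covariance matrix and log-likelihood are
$$T(f)_{st}=\int f(\lambda)e^{i(t-s)\lambda},\qquad \ell(f)=-\tfrac12\log|T(f)|-\tfrac12x^TT(f)^{-1}x .$$
The FEXP model of order $k$ sets
$$\log f_\theta=d\psi+g,\qquad g(\lambda)=\sum_{j=0}^k\xi_j\cos j\lambda,\qquad \psi(\lambda)=-2\log|1-e^{i\lambda}|=\sum_{j\ge1}\frac2j\cos j\lambda, \tag{1.1}$$
with $\theta=(d,\xi_0,\dots,\xi_k)$. A prior on $k$ turns (1.1) into a semi-parametric model for long memory. Its statistical properties were studied by Rousseau et al. (2012) and Kruijer and Rousseau (2013).

Computing the posterior is harder. The likelihood involves a dense $n\times n$ matrix, the dimension is random and grows like a power of $n$, and local samplers get trapped in minor modes. Chopin et al. (2013) proposed to run a tempered Sequential Monte Carlo sampler on a Whittle-type approximation, at a cost of order at least $n$ per evaluation, and to correct the output by importance sampling. For one version of the approximation, they showed that the weights become constant under a truncated prior and for smoothness larger than 2 (in the convention used below). They did not bound the number of evaluations that the sampler needs, and we know of no published bound on the cost of sampling this posterior.

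Faster likelihood algorithms exist. Superfast Toeplitz solvers cost $O(n\log^2n)$ (Ammar and Gragg, 1988). Geoga (2024) reaches machine precision in quasilinear time for piecewise smooth $f$, through a low-rank correction of Whittle's likelihood. These methods go through the whole series at each evaluation. Costs free of $n$ have been obtained from pre-computed lagged products, for autoregressions and for truncated versions of ARMA and state-space models (McLeod and Zhang, 2008; Martens, 2010; Paulin and Elvira, 2026), but such truncations rely on short memory. Salomone et al. (2020) subsample the Whittle likelihood. On the sampling side, Belloni and Chernozhukov (2009) and Nickl and Wang (2024) give polynomial-time guarantees for other posteriors, of growing but non-random dimension.

This paper shows that the exact FEXP posterior can be sampled in time nearly linear in the size of the input plus that of the output, when the smoothness exceeds $1/2$ and the prior does not oversmooth. Section 2 shows that, after one pre-computation, the cost of the exact likelihood is governed by the complexity of $f$ rather than by $n$ (Theorem 1). Section 3 uses this to examine every order $k\le\sqrt n$ and to build a rejection sampler whose acceptance rate is bounded below (Theorem 2). The proofs are in the Appendices.

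We write $|M|$ for the determinant of a matrix, $\|M\|$ and $\|M\|_F$ for its operator and Frobenius norms, and $|a|$ for the Euclidean norm of a vector. We set $\hat a(\lambda)=\sum_ta_te^{it\lambda}$ and $\|u\|^2=\int|u|^2$, so that $a^*T(f)a=\int f|\hat a|^2$. The positive constants $c,C$ may change from line to line. Costs are counted in exact real arithmetic: arithmetic operations, comparisons, elementary functions, and uniform or Gaussian variates cost one unit each.

## 2. Exact computation of the likelihood

### 2.1. Spectral densities with $k$ break points

Let $A\ge2$. We say that $f\in\mathcal F(k,A)$ if there is a non-empty set $Z$ of at most $k$ points of the circle with the following property. Let $\delta(\lambda)$ be the distance from $\lambda$ to $Z$. For each $\lambda\notin Z$, $f$ extends holomorphically to the disc $|z-\lambda|<\delta(\lambda)/A$, and on this disc
$$\{\delta(\lambda)/10\}^A\le|f(z)|\le e^A\delta(\lambda)^{1/A-1}. \tag{2.1}$$
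Thus $f$ may have jumps, power-law zeros and integrable power-law poles at the break points. ARFIMA and Gegenbauer densities, and exponentials of splines with free knots, belong to such classes.

For an FEXP density with $|d|<1/2$, take $Z=\{2\pi m/(k+1)\}$. On the discs above, $|g(z)|\le5\sum|\xi_j|$ and $\delta/4\le|2\sin(z/2)|\le3$. Hence
$$f_\theta\in\mathcal F(k+1,A),\qquad A=C\Big\{1+\sum_j|\xi_j|+\frac1{1-2d}\Big\}. \tag{2.2}$$

### 2.2. Principle

In the Fourier basis, $T(f)$ equals Whittle's diagonal matrix plus an integral of rank-one matrices along a complex contour that touches the real line only at the break points. These matrices are nearly piecewise polynomial in the frequency. The data therefore enter only through polynomial moments of their Fourier transform and periodogram over dyadic bands, which may be tabulated once. What remains is a linear system of size about $k$. In a suitable wavelet basis, this system can be factorised in nearly linear time.

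**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge2$, $x\in\mathbb R^n$ and $L\ge2$, a table that depends only on $x$ and $L$ can be built in $nL^C$ operations, with the following properties.*

*(a) Let $f\in\mathcal F(k,A)$ with $A+\log\{2nk(1+|x|)\}\le L$. Given $Z$ and $A$, one can compute $\ell(f)$ within $e^{-L}$, using $kL^C$ operations and evaluations of $f$ at real points.*

*(b) Let $f_\theta$ be an FEXP density of order $k$, with $|d|<1/2$, whose class (2.2) satisfies the condition in (a). Then $\ell(f_\theta)$ and all its partial derivatives in $\theta$ can be computed within $e^{-L}$, in $(k+1)L^C$ operations altogether.*

No assumption is made on the distribution of $x$. An unknown mean may be handled by applying the theorem to the vectors $0$, $x$, $\mathbf 1$ and $x+\mathbf 1$.

Several ingredients are borrowed. The circulant plus low-rank structure appears in Oseledets and Tyrtyshnikov (2006) and Geoga (2024). The contour is the lens of steepest descent analysis (Deift et al., 2011). Moment tables come from the fast multipole method (Greengard and Rokhlin, 1987), and the wavelets are those of Alpert et al. (1993). What matters for the next section is that the cost is both polylogarithmic in $n$ and nearly linear in $k$.

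## 3. Monte Carlo sampling

### 3.1. Settings

Under the prior, $k$ is geometric on $\{0,1,\dots\}$. Given $k$, the components of $\theta$ are independent: $d$ is uniform on an open interval $\mathcal D\subset(-1/2,1/2)$, and
$$\xi_j\sim N(0,s_j^2),\qquad s_j=s_0(1+j)^{-\alpha},\qquad \alpha\ge0 .$$
The coefficients are not truncated. We write $\ell(\theta)=\ell(f_\theta)$, and $\bar\pi(k,\theta)$ for the prior density times $e^{\ell(\theta)}$.

The data have law $P_o=N(0,T(f_o))$, where $\log f_o=d_o\psi+g_o$ and $g_o=\sum_{j\ge0}\xi_{o,j}\cos j\lambda$. We assume
$$d_o\in\mathcal D,\qquad \sum_j(1+j)^{2\beta}\xi_{o,j}^2<\infty,\qquad \beta>\tfrac12,\qquad \alpha\le\beta+\tfrac12 . \tag{3.1}$$
The last condition is automatic for $\alpha\le1$. This includes the default decay $\alpha=1$ in the experiments of Chopin et al. (2013).

### 3.2. Implementation

We identify $\theta\in\mathbb R^{k+2}$ with the function $\log f_\theta$, and define $G_k$ by $\theta^TG_k\theta=\|\theta\|^2$. Let
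$$\Lambda_k=\mathrm{diag}(0,s_0^{-2},\dots,s_k^{-2}),\qquad \Sigma_k=(nG_k/2+\Lambda_k)^{-1}.$$
The matrix $\Sigma_k^{-1}$ is diagonal apart from one row and one column. Multiplying by $\Sigma_k$, and sampling or evaluating a Gaussian density with this covariance, therefore cost $O(k+1)$.

The likelihood is evaluated only on
$$\mathcal A=\Big\{\theta:\ d\in\mathcal D,\ d\le\tfrac12-\tfrac1{\log n},\ \sum|\xi_j|\le\log n\Big\},$$
where (2.2) holds with $A=O(\log n)$. Let $L_0=\log(nN/\varepsilon)$ and $J=\lfloor\sqrt n\rfloor$. In the two algorithms, $C$ is a large absolute constant.

**Algorithm 1 (set-up).**

1. Build the table of Theorem 1 with $L=C\{L_0+\log(1+|x|)\}$.
2. Let $\bar I_i$ be the average of the periodogram $|\hat x|^2/n$ over $B_i=\{\pi(i-1)/J\le|\lambda|<\pi i/J\}$. Form the step function equal to $\log\bar I_i$ on $B_i$ for $2\le i\le J$, and to $0$ on $B_1$. Let $\tilde u$ be its Fourier series truncated at degree $n$.
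3. For $k=0,\dots,J$:
   - Start from the $L^2$ projection of $\tilde u$ on the model of order $k$. Apply $\lceil2\log_2n\rceil+1$ times the scoring map
   $$\Phi_k(\theta)=\theta+\Sigma_k\{\nabla\ell(\theta)-\Lambda_k\theta\},$$
   and call the result $\hat\theta_k$. If an iterate is outside $\mathcal A$, set $m_k=0$ and go to the next $k$.
   - Let $q_k$ be the $N(\hat\theta_k,\Sigma_k)$ density, and $w_k(\theta)=\bar\pi(k,\theta)1_{\mathcal A}(\theta)/q_k(\theta)$.
   - Let $m_k$ be the median of $w_k$ over $\lceil CL_0\rceil$ independent draws from $q_k$.

**Algorithm 2 (one draw).** Sample $k$ with probability proportional to $m_k$, sample $\theta\sim q_k$, and accept $(k,\theta)$ with probability $1\wedge\{w_k(\theta)/(10m_k)\}$. Repeat until acceptance. Return a fixed point if all the $m_k$ vanish or if $\lceil CL_0\rceil$ trials fail.

The sampler never moves between neighbouring orders, so barriers between modes in $k$ play no role. The proposal $q_k$ may be poor when order $k$ fits badly. This is harmless, because the median of a non-negative weight is at most twice its mean, so such an order cannot be much over-represented.

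### 3.3. Performance

**Theorem 2.** *Consider the prior of Section 3.1 and assume (3.1). There are $c>0$, an absolute constant $C$, and events whose $P_o$-probability tends to one, on which the following holds for all $N\ge1$ and $\varepsilon\in(0,1)$ with $N/\varepsilon\le\exp(n^c)$. Run Algorithm 1 once and Algorithm 2 $N$ times.*

*(a) The joint law of the outputs is within $\varepsilon$, in total variation, of the law of $N$ independent draws from the exact posterior of $(k,\theta)$.*

*(b) The expected number of operations is at most*
$$\big\{n+N(1+\mathbb E[k|x])\big\}\log^C(nN/\varepsilon),$$
*and $\mathbb E[k|x]=O(n^{1/(2\beta+1)}\log n)$.*

The algorithm is given neither $\beta$ nor a starting point. Its set-up is nearly linear because $\sum_{k\le\sqrt n}k\le n$. With a likelihood of cost $n$, the same scan would cost $n^{3/2}$, and with a likelihood of cost $k^3$ it would cost $n^2$.

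The condition $\beta>1/2$ ensures that the relevant orders satisfy $k^2\ll n$. Katsevich (2023) showed, for other models, that Gaussian approximations of posteriors can hold up to this dimension. We also borrow from that work the idea of controlling the remainder by Gaussian concentration. The estimate specific to the exact long-memory likelihood is Lemma 3 below.

## 4. Conclusion

Under (3.1), exact semi-parametric Bayesian inference for long memory has the same order of cost as computing the periodogram, up to logarithms, and each further draw costs about its own length. Lemma 3 also shows that, for each relevant $k$, the log-posterior is strictly concave on the region that carries the mass. Multimodality within that region is thus a matter of competing orders.

These are complexity results. The powers of the logarithms are large, rounding errors have not been analysed, and we report no numerical experiments. Theorem 2 does not cover an unknown mean or smoothness $\beta\le1/2$, although Theorem 1 applies in both cases.

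## Appendix A: Proof of Theorem 1

Call a quantity *moderate* if it is at most $\exp(L^C)$. The algorithm has an integer parameter $p$, a large power of $L$ chosen last, and no moderate bound depends on $p$. In this appendix, $\tilde O$ hides powers of $L$.

We repeatedly use the following consequence of Hermite's formula.

**(I)** If $u$ is holomorphic and bounded by $M$ on a disc of radius $8r$, its interpolant at $p$ points of the concentric disc of radius $r$ is within $2M3^{-p}$ of $u$ on the smaller disc.

We always interpolate at the Chebyshev points of a segment.

**Step 1: conditioning.** The norm $\|T(f)\|\le n\int f$ is moderate. A unit vector $a$ has $|\hat a|^2\le n$, so the set $\{\delta<1/(nk)\}$ carries at most $1/\pi$ of $\int|\hat a|^2$. Hence $T(f)\ge\frac12(10nk)^{-A}I$, and $\|T(f)^{-1}\|$ is moderate.

Let $\omega_j=2\pi j/n$ for $0\le j<n$. Replacing $f$ by $f(\cdot-s)$ conjugates $T(f)$ by $\mathrm{diag}(e^{its})$, and changes $\ell$ by a moderate multiple of $|s|$. Fix $\bar s<1/n$, with $1/\bar s$ moderate, so that this change is below $e^{-L}/4$ for $|s|\le\bar s$.

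Each break point comes within $\bar s/(3k)$ of a Fourier frequency for at most one of the $k+1$ shifts $0,\bar s/k,\dots,\bar s$. Apply a shift for which no break point does. From now on $1/\delta(\omega_j)$ and $f(\omega_j)^{\pm1}$ are moderate. We shall not need $f$ to be even.

**Step 2: a contour formula.** The vectors $e_j(t)=n^{-1/2}e^{-i(t+1/2)\omega_j}$ are orthonormal, and
$$\hat e_j(\lambda)=n^{-1/2}e^{i(n-1)\lambda/2}\sin(n\lambda/2)\,\varphi_j(\lambda),\qquad \varphi_j(z)=\frac1{\sin\{(z-\omega_j)/2\}}.$$
Put $y_j=e_j^*x$ and $S_{jl}=e_j^*T(f)e_l$. Then $-2\ell=\log|S|+y^*S^{-1}y$, and
$$S_{jl}=\frac1{4\pi n}\,\mathrm{Re}\ \mathrm{p.v.}\!\int_0^{2\pi}f(\lambda)(1-e^{in\lambda})\varphi_j(\lambda)\varphi_l(\lambda)\,d\lambda ,$$
where integrals with an explicit differential are not normalised.

Between break points, the integrand has no pole if $j\ne l$. If $j=l$, it has a simple pole at $\omega_j$, with residue $-4inf(\omega_j)$. Deform each arc between break points to the corresponding part of
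$$\Gamma=\{\lambda+i\delta(\lambda)/(16A):\ 0\le\lambda\le2\pi\}.$$
By (2.1), the connecting segments near the break points contribute nothing in the limit. The pole contributes $i\pi$ times its residue. With $D=\mathrm{diag}(f(\omega_j))$, we get
$$S=D+\frac1{4\pi n}\,\mathrm{Re}\int_\Gamma f(z)(1-e^{inz})\varphi(z)\varphi(z)^T\,dz. \tag{A.1}$$
Since $\delta$ is 1-Lipschitz,
$$|z-\omega|\ge\delta(\omega)/(17A)\qquad(z\in\Gamma,\ \omega\in\mathbb R). \tag{A.2}$$
In particular, $\varphi$ is moderate on $\Gamma$.

**Step 3: quadrature.** The part of $\Gamma$ above $\{\delta<\eta\}$ contributes a moderate multiple of $\eta^{1/A}$ to (A.1). Discard it, choosing $\eta$, with $1/\eta$ moderate, so that the effect on $\ell$ is below $e^{-L}/4$.

Cut the rest of $\Gamma$ into $O(kA\log(1/\eta))$ straight segments, each of length at most $\delta/(256A)$, where $\delta$ is taken below its midpoint. The discs required by (I) stay in the upper half-plane, and the integrand is moderate on them. On each segment use the interpolatory rule at $p$ Chebyshev points (Fejér's rule, whose weights are positive). The values of $f$ at these nodes follow from its values at real points, by (I) with $r=\delta/(16A)$.

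Up to a moderate multiple of $3^{-p}$, the retained integral term becomes
$$\mathrm{Re}\sum_a\gamma_a\varphi(z_a)\varphi(z_a)^T, \tag{A.3}$$
with $\tilde O(k)$ nodes $z_a\in\Gamma$ and with $\sum|\gamma_a|$ moderate.

**Step 4: the table, and compression.** Consider the half-open dyadic subintervals $I$ of $[0,2\pi)$ of depth at most $\lceil\log_2n\rceil$. Call those of maximal depth *terminal*. A terminal interval contains at most one $\omega_j$.

Let $V_I\subset\mathbb R^n$ consist of the vectors that are supported on $\{j:\omega_j\in I\}$ and given there by a polynomial in $\omega_j$ of degree less than $p$. If $I$ has children $I',I''$, let $W_I$ be the orthogonal complement of $V_I$ in $V_{I'}\oplus V_{I''}$. For each $I$, the table stores
$$\sum_{\omega_j\in I}\omega_j^\nu,\qquad \sum_{\omega_j\in I}\omega_j^\nu y_j,\qquad \sum_{\omega_j\in I}\omega_j^\nu|y_j|^2\qquad(0\le\nu<3p).$$
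It also stores orthonormal bases of $V_I$ and $W_I$, as polynomial coefficients, and their expression in the bases of the children. One FFT and Gram–Schmidt orthogonalisation give all this in $\tilde O(n)$ operations.

Given $f$, start from the root and split each non-terminal $I$ with $\mathrm{dist}(I,Z)<200A|I|$. The resulting tree has $O(kA\log n)$ nodes. Let
$$V=\bigoplus_{\text{leaves }I}V_I=V_{\rm root}\oplus\bigoplus_{\text{split }I}W_I .$$
The two decompositions give two orthonormal bases of $V$, which we call the leaf basis and the wavelet basis.

Say that $I$ is *near* $z\in\Gamma$ if $\mathrm{dist}(z,I+2\pi\mathbb Z)<10|I|$. There are $O(1)$ such intervals at each depth, and the parent of a near interval is near. By (A.2), every non-terminal near interval is split.

Splitting only the non-terminal intervals near $z$ gives a partition into $O(\log n)$ pieces. On a terminal piece, $\varphi(z)$ has at most one coordinate, which we keep. On any other piece, (I) applies to $\omega\mapsto1/\sin\{(z-\omega)/2\}$, with $r=|I|/2$ and $M=Cn$. We obtain a vector $\tilde\varphi(z)$ whose coordinates are within $Cn3^{-p}$ of those of $\varphi(z)$. Its real and imaginary parts lie in
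$$V_{\rm root}\oplus\bigoplus_{\text{non-terminal }I\text{ near }z}W_I , \tag{A.4}$$
and its $\tilde O(1)$ wavelet coordinates take $\tilde O(1)$ operations to compute.

Substitute $\tilde\varphi$ for $\varphi$ in (A.3). This replaces $S$ by $\tilde S=D+WBW^T$, where the columns of $W$ are the wavelet basis of $V$, and the real symmetric matrix $B$ is assembled in $\tilde O(k)$ operations. With $\eta$ small and $p$ large enough, $S/2\le\tilde S\le2S$.

**Step 5: elimination.** Put $M=W^TD^{-1}W$, $b=W^TD^{-1}y$ and $H=M^{-1}+B$. The determinant lemma and Woodbury's formula give
$$\log|\tilde S|=\sum_j\log f(\omega_j)+\log|M|+\log|H|,$$
$$y^*\tilde S^{-1}y=\sum_j\frac{|y_j|^2}{f(\omega_j)}-b^*M^{-1}b+b^*M^{-1}H^{-1}M^{-1}b, \tag{A.5}$$
and $H^{-1}=W^T\tilde S^{-1}W$. Thus $M$ and $H$ are positive definite, and they and their inverses have moderate norms.

On a non-terminal leaf $I$, $f$ extends to the disc of radius $200|I|$ about the centre of $I$. Both $1/f$ and, by the Borel–Carathéodory inequality, $\log f$ are moderate on the disc of radius $4|I|$. Replace them by their interpolants, and use their exact values on terminal leaves. The table then gives $M$, $b$ and the two sums in (A.5), within a moderate multiple of $3^{-p}$, in $\tilde O(k)$ operations. In the leaf basis $M$ is block diagonal, with blocks of size at most $p$. Only $H$ remains to be factorised.

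Assign to each coordinate in $W_I$ a *range*: the closed interval of points within $10|I|$ of $I$, or all of $[0,2\pi]$ if that interval reaches $0$ or $2\pi$. The coordinates in $V_{\rm root}$ have range $[0,2\pi]$. Each point belongs to the ranges of $O(p\log n)$ coordinates.

An entry of $H$ can be non-zero only if the two ranges meet. For $B$, this follows from (A.4). For $M^{-1}$, it holds because the block of a leaf involves only the root and the ancestors of that leaf.

Run Cholesky elimination in increasing order of the right endpoints of the ranges. When a coordinate is eliminated, the range of each remaining neighbour contains its right endpoint. There are therefore $O(p\log n)$ such neighbours, and their ranges meet pairwise. The step costs $\tilde O(1)$ and preserves the sparsity pattern. Hence (A.5) is evaluated in $\tilde O(k)$ operations. Taking $p$ to be a large enough power of $L$ proves (a).

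**Step 6: FEXP densities.** We need $g$ at $\tilde O(k+1)$ real points. Compute its first $Cp$ derivatives on an equispaced grid of size between $k+1$ and $2(k+1)$, by FFT, and use Taylor's formula at the nearest grid point. The remainder decays factorially, so it stays negligible after multiplication by the interpolation weights, which are $e^{O(p)}$. This gives the cost of $\ell(f_\theta)$.

With $Z$, $A$ and $L$ held fixed, the computation is a straight-line program in $\theta$. Reverse-mode differentiation returns all partial derivatives of the output of such a program at a constant multiple of its cost (Baur and Strassen, 1983; Griewank and Walther, 2008). It remains to see that these derivatives are accurate.

The approximations in Steps 3–5 apply fixed linear maps to $f$, $1/f$ and $\log f$. Their errors were bounded using only holomorphy and upper bounds for these functions. Differentiation in a coordinate of $\theta$ applies the same maps to $hf$, $-h/f$ and $h$, where $h$ is a shift of $\psi$ or of $\cos j\lambda$. These functions obey the same upper bounds, up to moderate factors and with $1/(2A)$ in place of $1/A$ in (2.1). Likewise, the Taylor approximation is linear in $\xi$, and the shift in Step 1 changes a derivative of $\ell$ by a moderate multiple of $\bar s$.

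All the matrices that are inverted have moderate inverses and moderate derivatives. By the chain rule, the error in each derivative is below $e^{-L}$ once $\bar s$, then $\eta$, then $3^{-p}$ are chosen small enough, each of the form $\exp(-L^{O(1)})$. This proves (b). ∎

## Appendix B: Proof of Theorem 2

### B.1. Notation

Here $\tilde O$ hides powers of $\log n$, constants may depend on the prior and on $f_o$, and $n$ is large. "With high probability" means with $P_o$-probability tending to one. Set
$$k_n=\lceil n^{1/(2\beta+1)}\rceil,\qquad a_n=k_n\log n,\qquad K=\lceil C_0a_n\rceil,$$
where $C_0$ is fixed in Lemma 2. Since $\beta>1/2$, there is $\kappa>0$ with $K\le n^{1/2-8\kappa}$. Let
$$r=n^{-1/4+\kappa},\qquad D_\theta=\|\log f_\theta-\log f_o\|,\qquad \mathcal N_k=\{\theta\in\mathbb R^{k+2}:D_\theta\le r\}.$$
Then $r\sqrt K\le n^{-3\kappa}$.

For $u$ with Fourier coefficients $c_l(u)$, let
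$$\|u\|_{1/2}^2=\sum_l(1+|l|)|c_l(u)|^2=\|u\|^2+\iint\frac{|u(\lambda)-u(\lambda')|^2}{|e^{i\lambda}-e^{i\lambda'}|^2},\qquad [u]=\|u\|_\infty+\|u\|_{1/2}.$$
The double integral shows that $[uv]\le C[u][v]$. By (3.1), $[g_o]<\infty$.

Let $k\le K$. Write $h\in\mathbb R^{k+2}$ as $h_k+d_h\tau_k$, where $h_k$ is a cosine polynomial of degree at most $k$ and $\tau_k=\sum_{j>k}(2/j)\cos j\lambda$. Put
$$|h|_*=\|h_k\|_\infty+|d_h| .$$
Let $\psi^\circ=-2\log|1-\varrho e^{i\lambda}|$, where $\varrho=1-n^{-b}$ and $b$ is a large constant. Then $[\psi^\circ]=\tilde O(1)$ and $\|\psi-\psi^\circ\|\le Cn^{-b/2}$. Let $h^\circ$ denote $h$ with $\psi$ replaced by $\psi^\circ$. We have
$$\|h\|\le C|h|_*\le C\sqrt K\|h\|,\qquad \|h^\circ\|_\infty=\tilde O(|h|_*),$$
$$[h^\circ]=\tilde O(\sqrt K\|h\|),\qquad [h^\circ v^\circ]=\tilde O(\sqrt K\,|h|_*\|v\|). \tag{B.1}$$

All but the last bound follow from $\|\tau_k\|^2\asymp1/(k+1)$ and the Cauchy–Schwarz inequality. For the last, the tail of $h^\circ$ beyond degree $k$ has $[\cdot]$-norm $\tilde O(|d_h|)$, and submultiplicativity applies. Its polynomial part $u$ satisfies $|u(\lambda)-u(\lambda')|\le\|u\|_\infty\min(2,K|\lambda-\lambda'|)$ by Bernstein's inequality. The double integral then gives $\|uv^\circ\|_{1/2}^2\le C\|u\|_\infty^2(\|v^\circ\|_{1/2}^2+K\|v^\circ\|^2)$, which suffices.

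Set $\Delta_\theta=(d-d_o)\psi^\circ+g-g_o$. The tail of $g_o$ beyond degree $K$ has $L^2$ norm $O(K^{-\beta})$. Its $[\cdot]$-norm and the sum of its absolute coefficients are $O(K^{1/2-\beta})$. Treating the rest of $\log f_\theta-\log f_o$ as in (B.1), we get, for every $\theta$ of order at most $K$,
$$|d-d_o|+\sum_j|\xi_j-\xi_{o,j}|+[\Delta_\theta]=\tilde O\big(\sqrt KD_\theta+K^{1/2-\beta}\big). \tag{B.2}$$
This is $o(1)$ on $\mathcal N_k$, so $\mathcal N_k\subset\mathcal A$.

For a spectral density $f$, let $U:\mathbb C^n\to L^2$ be the isometry that maps $T(f)^{1/2}a$ to $\sqrt f\,\hat a$. Put
$$P=UU^*,\qquad Q=I-P,\qquad \zeta=UT(f)^{-1/2}x,$$
and define $\rho\ge0$ by $\mathrm{tr}(U^*uU)=\int u\rho$. The subscript $o$ refers to $f_o$. Since $T(f)^{-1/2}T(fu)T(f)^{-1/2}=U^*uU$, differentiation along $fe^{tu}$, for $u$ bounded, real and even, gives
$$\ell'[u]=\tfrac12\int u(|\zeta|^2-\rho),\qquad -\ell''[u,u]=\tfrac12\|u\zeta\|^2-\|Qu\zeta\|^2+\tfrac12\|QuP\|_F^2 . \tag{B.3}$$
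The first two derivatives of $\log|T(fe^{tu})|$ are $\int u\rho$ and $\|QuP\|_F^2$.

### B.2. Determinants

We use Szegő's theorems in the following form (see Simon, 2005). If $u$ is real and $u,e^u\in L^1$, then $\log|T(e^u)|-n\int u$ is non-negative and non-decreasing in $n$, with limit $\sum_{l\ge1}l|c_l(u)|^2$.

**Lemma 1.** *For $|d|<1/2$ and real even $g$ with $[g]<\infty$,*
$$0\le\log|T(e^{d\psi+g})|-n\int g\le C\big(\|g\|_{1/2}^2+\|g\|_\infty+\log n\big)+\log\frac1{1-2d}. \tag{B.4}$$
*If $f=f_oe^\Delta$ with $\Delta$ even and $[\Delta]\le1$, then for all real even $u$,*
$$\Big|\int u(\rho-n)\Big|\le C[u]\log n . \tag{B.5}$$

*Proof.* The lower bound in (B.4) is Szegő's. For the upper bound, pass to the first observation and the $n-1$ successive differences. With $f=e^{d\psi+g}$, Fischer's inequality gives
$$|T_n(f)|\le\Big(\int f\Big)\,\big|T_{n-1}(|1-e^{i\lambda}|^{2-2d}e^g)\big| .$$
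Here $\int f\le Ce^{\|g\|_\infty}/(1-2d)$. With $\sigma=1-1/n$, we have $|1-e^{i\lambda}|^2\le\sigma^{-1}|1-\sigma e^{i\lambda}|^2$. The logarithm of the right side has mean $O(1/n)$ and squared $\|\cdot\|_{1/2}$-norm $O(\log n)$. The determinant is monotone in the symbol, so Szegő's upper bound gives (B.4).

The function $t\mapsto\log|T(fe^{tu})|-n\int\log(fe^{tu})$ is convex. By (B.4), it lies in $[0,C\log n]$ for $|t|\le1/[u]$. Its derivative at $0$ is $\int u(\rho-n)$, which gives (B.5). ∎

### B.3. Localisation

Let $\mathcal T=\{(k,\theta):k\le K,\ \theta^T\Lambda_k\theta\le10K,\ D_\theta\le n^{-1/4}\}$. The next proof follows the usual scheme of prior mass and tests (Ghosal and van der Vaart, 2007).

**Lemma 2.** *If $C_0$ is large enough then, with high probability, $\mathcal T$ has posterior probability at least $1-e^{-a_n}$, and $\mathbb E[k|x]\le K+1$.*

*Proof.* We may assume $|x|\le n$. Let $\theta_n$ be the truncation of $\log f_o$ to order $k_n$, so that $f_{\theta_n}=f_oe^\Delta$ with $[\Delta]=o(1)$. By (B.5), the Kullback–Leibler divergence between the two laws is at most
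$$C\|U_o^*(e^\Delta-1)U_o\|_F^2\le C\int\Delta^2\rho_o=O(nk_n^{-2\beta}+\log n)=O(k_n).$$
The positive part of $\ell(f_o)-\ell(\theta_n)$ has mean at most this divergence plus one. Hence $\ell(\theta_n)\ge\ell(f_o)-a_n$ with high probability.

On a cube of side $n^{-C}$ around $\theta_n$, $\ell$ varies by at most $1$. This cube has prior mass at least $e^{-Ca_n}$, because $\sum_{j\le k_n}\xi_{o,j}^2/s_j^2=O(k_n)$ when $\alpha\le\beta+1/2$. So the prior mean of $e^{\ell-\ell(f_o)}$ is at least $e^{-C_1a_n}$, where $C_1$ does not depend on $C_0$.

Let $\mathcal S=\{k\le K,\ \theta^T\Lambda_k\theta\le10K,\ -1/2<d\le1/2-e^{-K}\}$. The prior mean of $(k+1)1_{\mathcal S^c}$ is at most $e^{-cK}$. By Fubini's theorem and Markov's inequality, its posterior mean is at most $e^{-2a_n}$ with high probability, if $C_0$ is large. It now suffices to show that, with high probability,
$$\ell(\theta)-\ell(f_o)\le-c\sqrt n\qquad\text{on }\mathcal S\cap\{D_\theta>n^{-1/4}\}. \tag{B.6}$$

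On $\mathcal S$ we have $\|g\|_\infty\le CK$, $D_\theta\le C\sqrt K$ and $|\partial\ell/\partial d|\le e^{CK}$. Round $d$ to a grid of mesh $e^{-CK}$. Round the $\xi_j$ so that $g$ changes by at most $1/n$, and then add $1/n$ to $\xi_0$. The change in $\xi$ multiplies $f$ by a function with values in $[1,e^{2/n}]$, so it lowers $\ell$ by at most $1$. We obtain a net of $\exp\{O(K\log n)\}$ points such that each $\theta\in\mathcal S$ has a net point $\theta'$ with $\ell(\theta)\le\ell(\theta')+2$ and $\|\theta-\theta'\|\le C/n$.

Consider a net point with density $f$ and with $D=D_{\theta'}\ge n^{-1/4}/2$. Its Hellinger affinity with $P_o$ is
$$\mathbb E_oe^{\{\ell(f)-\ell(f_o)\}/2}=\frac{|T(f)|^{1/4}|T(f_o)|^{1/4}}{|T((f+f_o)/2)|^{1/2}} .$$
Use (B.4) and (B.2) in the numerator, and Szegő's lower bound in the denominator. The logarithm of the affinity is at most
$$-\frac n2\int\log\cosh\Big(\frac12\log\frac f{f_o}\Big)+\tilde O\{K(1+D^2)\}\le-\frac{cnD^2}{1+\tilde O(\sqrt K)D}+\tilde O\{K(1+D^2)\}.$$
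For this inequality, we replaced $\log(f/f_o)$ by $\Delta_{\theta'}$, at a cost $O(n^{1-b/2})$, and used $\log\cosh(t/2)\ge ct^2/(1+|t|)$ with (B.2).

Since $D\le C\sqrt K$ and $K\le n^{1/2-8\kappa}$, the negative term dominates $\tilde O(KD^2)$. Its absolute value increases with $D$, so it is at least $c\sqrt n$, and it dominates $\tilde O(K)$ as well. The affinity is thus at most $e^{-c\sqrt n}$. Markov's inequality and a union bound over the net give (B.6). ∎

### B.4. The Hessian

Let $R(\theta)=\ell(\theta)+n\|\theta\|^2/4$.

**Lemma 3.** *With high probability, uniformly over $k\le K$, $\theta\in\mathcal N_k$ and $h,v\in\mathbb R^{k+2}$, and with $s=D_\theta+n^{-1/4}$,*
$$|\ell'(\theta)[v]|=\tilde O(ns)\|v\|,\qquad |R''(\theta)[h,v]|=\tilde O(ns)\,|h|_*\|v\| .$$

*Proof.* On $\mathcal N_k$, both $f_\theta$ and $f_oe^{\Delta_\theta}$ lie between $c|\lambda|$ and $C|\lambda|^{-1+c}$. By Hölder's inequality, they and their first two partial derivatives in $\theta$ differ in $L^1$ by $O(n^{-cb})$. Their inverse Toeplitz matrices have norm $O(n)$, by the argument of Step 1 in Appendix A. For $b$ large and $|x|\le n$, the partial derivatives of the two log-likelihoods therefore differ by $O(n^{-10})$.

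We may thus work with $f=f_oe^\Delta$, where $\Delta=\Delta_\theta$, and with the bounded directions $h^\circ,v^\circ$. We drop the superscripts on $h$ and $v$. We first prove two bounds at $f_o$, where $\zeta_o=U_oz$ with $z\sim N(0,I_n)$.

*First bound.* The $l$-th Fourier coefficient of the even function $|\zeta_o|^2-\rho_o$ is centred, with variance $2\|U_o^*\cos(l\,\cdot)U_o\|_F^2$. This variance is at most $2n$, and also at most $n^C\sum_{|m-l|<n}|c_m(f_o)|^2$.

Since $f_o\in L^q$ for some $q>1$, the Hausdorff–Young and Hölder inequalities give $\sum_{m>m_0}|c_m(f_o)|^2/m\le Cm_0^{-c}$. Use the first variance bound for $|l|$ up to a large power of $n$, and the second beyond. The sum of the variances, weighted by $1/(1+|l|)$, is then $O(n\log n)$. By Markov's inequality, Cauchy–Schwarz and (B.5), with high probability,
$$\Big|\int u(|\zeta_o|^2-n)\Big|=\tilde O(\sqrt n)[u]\qquad\text{for all real even }u. \tag{B.7}$$

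*Second bound.* Let $P_1$ be the projection on the span of the functions $\sqrt{f_o}\,e^{it\lambda}$ with $J\le t<n-J$. If $u$ is a trigonometric polynomial of degree at most $J$, then $Q_ouP_1=0$. The projection $P_o-P_1$ has rank $2J$, and $\mathbb E_o\|(P_o-P_1)\zeta_o\|^2=2J$. So, with high probability, for all such $u$,
$$\|Q_ouP_o\|_F+\|Q_ou\zeta_o\|=\tilde O(n^{1/4})\|u\|_\infty .$$
The tail $\tau$ of $\psi^\circ$ beyond degree $J$ satisfies $\|\tau P_o\|_F^2=\int\tau^2\rho_o=\tilde O(\sqrt n)$, by (B.5). This is also the mean of $\|\tau\zeta_o\|^2$. Hence, with high probability, for all $h$,
$$\|Q_ohP_o\|_F+\|Q_oh\zeta_o\|=\tilde O(n^{1/4})|h|_* . \tag{B.8}$$

*Transfer to $f$.* The rest is deterministic. By (B.7), (B.1) and (B.2),
$$\|\Delta\zeta_o\|=\tilde O(\sqrt n\,s),\qquad \|v\zeta_o\|\le C\sqrt n\,\|v\| .$$
The range of $P$ is $e^{\Delta/2}$ times that of $P_o$. Moreover, $\zeta=P(e^{-\Delta/2}\zeta_o)$, because both sides have inner product $a^*x$ with $\sqrt f\,\hat a$, for every $a$. It follows that
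$$\zeta-e^{\Delta/2}\zeta_o=P\{(e^{-\Delta/2}-e^{\Delta/2})\zeta_o\}.$$
Both this function and $\zeta-\zeta_o$ therefore have norm $\tilde O(\sqrt n\,s)$. As $s\sqrt K\le1$,
$$\int|v|\,\big||\zeta|^2-|\zeta_o|^2\big|\le2\|v\zeta_o\|\,\|\zeta-\zeta_o\|+\|v\|_\infty\|\zeta-\zeta_o\|^2=\tilde O(ns)\|v\| . \tag{B.9}$$
The bound on $\ell'$ follows from (B.3), (B.5), (B.7) and (B.9).

Next, $Qe^{\Delta/2}P_o=0$ gives $Qhe^{\Delta/2}P_o=Qe^{\Delta/2}Q_ohP_o$. Also $P=e^{\Delta/2}P_oe^{-\Delta/2}P$. With (B.8), these identities yield
$$\|QhP\|_F+\|Qh\zeta\|=\tilde O(\sqrt n\,s)|h|_* .$$
In the polarised form of (B.3), the two terms that involve $Q$ are thus $\tilde O(ns^2)|h|_*|v|_*=\tilde O(ns)|h|_*\|v\|$.

The remaining term is $\frac12\int hv|\zeta|^2$. By (B.9), (B.7) and the last bound in (B.1), it differs from $\frac n2\int hv$ by $\tilde O(ns+\sqrt{nK})|h|_*\|v\|$. Since $\sqrt{nK}\le ns$, the lemma follows. ∎

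### B.5. The starting point

**Lemma 4.** *With high probability, $\|\tilde u-\log f_o\|=\tilde O(n^{-1/4})$.*

*Proof.* Let $i\ge2$, let $\lambda\in B_i$ be positive, and put $\bar f_i=\mathbb E_o\bar I_i$. Then $\bar f_i=\int F_if_o$, where $F_i$ is the average of the Fejér kernels of order $n$ centred in the positive half of $B_i$. It integrates to one, puts mass at least $c$ on $B_i$, and satisfies $F_i(\lambda')\le CJ/(1+J^2|\lambda-\lambda'|^2)$, distances being circular.

Since $f_o$ varies by a bounded factor on $B_i$, we have $\bar f_i\ge c\sup_{B_i}f_o$. Therefore
$$\Big|\log\frac{\bar f_i}{f_o(\lambda)}\Big|\le C\int F_i\big|e^{d_o\{\psi-\psi(\lambda)\}}-1\big|+C\int F_i|g_o-g_o(\lambda)| .$$

In the first integral, the factor next to $F_i$ is at most $C|\lambda'-\lambda|/\lambda$ when $|\lambda'-\lambda|\le\lambda/2$. Elsewhere it is at most $C\{1+(\lambda/|\lambda'|)^{2d_o}\}$, while $F_i\le C/\{J(\lambda+|\lambda'|)^2\}$. So the first integral is at most $C\log n/(J\lambda)$. By Jensen's inequality, the second has $L^2$ norm at most $C\|g_o\|_{1/2}/\sqrt J$ as a function of $\lambda$. Both terms thus have $L^2$ norm $\tilde O(J^{-1/2})$ outside $B_1$. The same bound holds for $1_{B_1}\log f_o$.

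Write $\bar I_i=z^TM_iz$, where $z\sim N(0,I_n)$ and $M_i=(J/n)T(f_o)^{1/2}T(1_{B_i})T(f_o)^{1/2}$. This matrix is non-negative and has trace $\bar f_i$. As $1_{B_i}\le C\bar f_i/f_o$,
$$\|M_i\|\le C\bar f_i\,\frac Jn\,\big\|T(f_o)^{1/2}T(1/f_o)T(f_o)^{1/2}\big\| .$$
The last factor is the squared norm, on $L^2(1/f_o)$, of the Fourier projection on the frequencies $0,\dots,n-1$. Such projections are uniformly bounded for Muckenhoupt $A_2$ weights (Hunt et al., 1973), and $1/f_o\asymp|\lambda|^{2d_o}$ is such a weight.

Bernstein's inequality now gives $\max_{i\ge2}|\bar I_i/\bar f_i-1|\le n^{-1/4}\log n$ with high probability. Finally, truncation at degree $n$ is a contraction in $L^2$, and changes $\log f_o$ by $O(n^{-1/2})$. ∎

### B.6. The weights

From now on, fix a data set that satisfies $|x|\le n$ and the conclusions of Lemmas 2–4. Call $k$ *relevant* if $(k,\theta^\dagger)\in\mathcal T$ for some $\theta^\dagger$. Put $\delta_n=\exp(-n^\kappa)$.

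**Lemma 5.** *For each relevant $k$, the scoring iterates stay in $\mathcal A$. Moreover, there are $\mu_k>0$ and $\mathcal G_k\subset\mathcal N_k$ such that*
$$q_k(\mathcal G_k^c)\le\delta_n,\qquad e^{-1}\mu_k\le w_k\le e\mu_k\ \text{ on }\mathcal G_k,\qquad \int_{\mathcal N_k\setminus\mathcal G_k}\bar\pi(k,\theta)\,d\theta\le\delta_n\mu_k .$$

*Proof.* We have $h^T\Sigma_k^{-1}h\ge n\|h\|^2/2$. Consequently, if $|a^Tv|\le\gamma\|v\|$ for all $v$, then $\|\Sigma_ka\|\le2\gamma/n$. Since $\Phi_k=\Sigma_k\nabla R$, Lemma 3 shows that $\Phi_k$ has Lipschitz constant $\tilde O(r\sqrt K)\le1/2$ on the convex set $\mathcal N_k$.

By Cauchy–Schwarz, $\|\Sigma_k\Lambda_k\theta^\dagger\|^2\le20K/n$. With the gradient bound of Lemma 3, this gives $\|\Phi_k(\theta^\dagger)-\theta^\dagger\|=\tilde O(n^{-1/4})$. By Lemma 4, the starting point is also within $\tilde O(n^{-1/4})$ of $\theta^\dagger$. The numerical error $\epsilon$ in a gradient satisfies $|\epsilon^Tv|\le\|v\|/n$, and moves an iterate by at most $2n^{-2}$. All iterates therefore stay within $r/4$ of $\theta^\dagger$. The last two, $\theta'$ and $\hat\theta_k$, satisfy
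$$\|\hat\theta_k-\theta'\|\le1/n,\qquad \Sigma_k^{-1}\hat\theta_k=\nabla R(\theta')+\epsilon .$$

On $\mathcal N_k$, $\log w_k(\theta)$ equals $R(\theta)-\theta^T\Sigma_k^{-1}\hat\theta_k$ up to a constant. Its gradient is $\nabla R(\theta)-\nabla R(\theta')-\epsilon$. Write $\theta=\hat\theta_k+\Sigma_k^{1/2}y$, so that $y$ is standard Gaussian under $q_k$, and put $\nu(y)=\sqrt{n/K}\,|\Sigma_k^{1/2}y|_*$. Lemma 3 gives, on $\mathcal N_k$,
$$|\nabla_y\log w_k|\le\tilde O(r\sqrt K)\{1+\nu(y)\}\le n^{-2\kappa}\{1+\nu(y)\}. \tag{B.10}$$

For $h=\Sigma_k^{1/2}y$, the variables $d_h$ and $h_k(\lambda)$ are centred Gaussian with variance at most $CK/n$, by (B.1). Also, $\|h_k\|_\infty$ is at most twice the maximum of $|h_k|$ over $8K$ equispaced points. Hence
$$q_k(\nu>t)\le CKe^{-ct^2}. \tag{B.11}$$

Let $t_0=n^\kappa$. For $t\ge t_0$, let $\mathcal C_t=\mathcal N_k\cap\{\nu\le t\}$. This set is convex, and $\mathcal C_{t_0}=\{\nu\le t_0\}$ by (B.1). By (B.10), the restriction of $\log w_k$ to $\mathcal C_t$ extends to a function $F_t$ of $y\in\mathbb R^{k+2}$ with Lipschitz constant $2n^{-2\kappa}t$.

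Recall that a $\gamma$-Lipschitz function of a standard Gaussian vector deviates from its median by more than $a$ with probability at most $2e^{-a^2/(2\gamma^2)}$. Let $\log\mu_k$ be the median of $F_{t_0}$, and set
$$\mathcal G_k=\mathcal C_{t_0}\cap\{|F_{t_0}-\log\mu_k|\le1\}.$$
Then $q_k(\mathcal G_k^c)\le\exp(-cn^{2\kappa})$, which proves the first two claims.

Every $F_t$ agrees with $\log w_k$ on $\mathcal G_k$, so its median is within $1$ of $\log\mu_k$. Concentration then gives
$$\mathbb E_{q_k}[w_k^21_{\mathcal C_t}]\le C\mu_k^2\exp(Cn^{-4\kappa}t^2).$$
By Cauchy–Schwarz, the $\bar\pi$-mass of $\mathcal C_{t_0}\setminus\mathcal G_k$ is at most $\mu_k\exp(-cn^{2\kappa})$. Using (B.11) as well, the mass of $\mathcal C_{2t}\setminus\mathcal C_t$ is at most $\mu_ke^{-ct^2}$. Summing over $t=2^mt_0$, $m\ge0$, proves the third claim. ∎

### B.7. End of the proof

Let $E_k=\int\bar\pi(k,\theta)\,d\theta$ and $E=\sum_kE_k$. Lemma 5 gives $\mu_k\le3E_k$. By Lemmas 2 and 5, the union $\mathcal G$ of the sets $\{k\}\times\mathcal G_k$ over relevant $k$ has posterior probability at least $1-e^{-a_n}-3\delta_n$. By Theorem 1, the computed weights have relative error $O(\varepsilon/(nN))$.

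*The medians.* Whatever $q_k$ is, a computed weight exceeds $5E_k$ with probability at most $1/4$. For relevant $k$, it falls below $\mu_k/3$ with probability at most $\delta_n$. By Hoeffding's inequality, except with probability $\varepsilon/n$,
$$m_k\le5E_k\ \text{ for all }k\le J,\qquad m_k\ge\mu_k/3\ \text{ for all relevant }k. \tag{B.12}$$
On this event, the computed weights are below $10m_k$ on $\mathcal G_k$, and $E/10\le\sum_km_k\le5E$.

*Accuracy.* Condition on a set-up that satisfies (B.12). Up to the relative error in the weights, an accepted draw has density proportional to $\min(\bar\pi1_{\mathcal A},10m_kq_k)$. This function is at most $\bar\pi$, and equals $\bar\pi$ on $\mathcal G$. Each trial is therefore accepted with probability at least $1/60$, and an accepted draw is within
$$C\{e^{-a_n}+\delta_n+\varepsilon/(nN)\}$$
of the posterior in total variation. The cap on the number of trials is reached with probability at most $\varepsilon/(nN)$. The $N$ runs are independent given the set-up. Adding the errors proves (a), for any $c<\min\{\kappa,1/(2\beta+1)\}$.

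*Cost.* We omit powers of $L_0$. The table costs $n$. The $\bar I_i$ are obtained by computing the sample autocovariances by FFT, integrating the resulting cosine series, and grouping the lags modulo $2J$. This costs $n+J^2$. If $u_j$ is the $j$-th cosine coefficient of the step function, then $ju_j$ is $2J$-periodic for $j\ge1$, so $\tilde u$ has the same cost. All its projections follow from cumulative sums. By Theorem 1(b), Step 3 costs $\sum_{k\le J}(k+1)=O(n)$.

Under (B.12), the expected cost of one trial of Algorithm 2 is
$$\frac{\sum_k(k+1)m_k}{\sum_km_k}\le50\,(1+\mathbb E[k|x]).$$
When (B.12) fails, which has probability at most $1/n$, a trial costs at most $J+1$. The number of trials per draw is $O(L_0)$. Together with the bound on $\mathbb E[k|x]$ in Lemma 2, this proves (b). ∎
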